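# Near-Optimal Next-Token Prediction Requires Memorizing the Whole Training Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models retain long passages of their training data. The leading theoretical explanation is the long tail: an example must be stored when it is the only representative of a rare subpopulation. We prove that memorization can be necessary for a different reason, which applies to the entire training set. Take any language model on binary tokens with bounded logits, and add unknown Gaussian interactions between the tokens. Every learner whose per-token log-loss is within a small constant of optimal must then encode a $1-\delta$ fraction of the information in its training set that the true distribution does not explain. This holds for every fixed ratio of training tokens to parameters, however large. When the ratio is small, we also give a polynomial-time black-box attack. Given a short prompt from a typical training document, it recovers a $1-\delta$ fraction of that document from any such model.

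The proof shows that a near-optimal predictor reveals a sufficient statistic of the data, and that this statistic is an error-correcting encoding of the training tokens.

## 1 Introduction

A language model is trained to predict new text, yet it often reproduces old text. Training passages can be extracted from deployed models [4], especially when the attacker supplies their opening words [5]. Measurements suggest that models store several bits about their training data per parameter [19].

Brown, Bun, Feldman, Smith and Talwar [3] asked whether a better training algorithm could avoid this. They constructed tasks on which none can. Following Feldman's long-tail model [11], those tasks are mixtures of independent subpopulations. The examples that must be stored are the *singletons*, the sole representatives of their subpopulations. Brown et al. suggested that the independence assumption should be inessential, and left efficient recovery as a question for future work.

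This paper shows that *near-optimal next-token prediction can force a model to store nearly all of its training set, with no subpopulations at all, and even when the tokens outnumber the parameters by any constant factor.*

**Problem setting.** A *document* is a string $x\in\{\pm1\}^d$. A *problem instance* $P$ is a distribution over documents. It is drawn from a prior, called the *task*, which the learner knows. The learner $\mathcal A$ receives a training set $X\sim P^{\otimes n}$ and outputs a model $M$. The model is an arbitrary function that maps each prefix to a predicted mean, in $[-1,1]$, for the next token. On a fresh document $x\sim P$, the learner suffers

$$\mathrm{loss}(\mathcal A)=-\frac1d\,\mathbb E\sum_{t=1}^d\ln\frac{1+x_tM(x_{<t})}{2}.$$

The learner is *$\epsilon$-suboptimal* if its loss is within $\epsilon$ of the least loss achievable from $n$ documents. As in [3], we measure memorization by $I(X;M\mid P)$. This counts only information that says nothing further about the distribution. Its largest possible value is $H(X\mid P)$.

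**Example 1.1 (Logistic autoregression).** Draw independent weights $w_{ts}\sim N(0,1)$, and generate tokens from left to right with

$$\mathbb E[x_t\mid x_{<t}]=\tanh\Big(\frac{\beta}{\sqrt d}\sum_{s<t}w_{ts}x_s\Big).$$

This is the classical fully visible sigmoid belief network. Every document depends on all the weights. ∎

Our general task, Definition 2.1, extends the example in two ways. It adds the logits of an arbitrary *base model* $g$, which may itself be unknown. It also allows interactions of any fixed degree $k$, with $D=d^k$ weights per position. We take $n=\lceil\alpha D\rceil$, so that $\alpha$ is the number of training tokens per weight.

### 1.1 Our Contributions

**Theorem 1.1 (Informal; see Theorem 3.1).** *For all $\alpha,\delta>0$ there is a constant $\epsilon>0$ such that the following holds for large $d$. Whatever the base model, every $\epsilon$-suboptimal learner satisfies*

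$$I(X;M\mid P)\ \ge\ (1-\delta)\,H(X\mid P)\ =\ \Theta(nd).$$

*One may take $\epsilon=\alpha e^{-C(1+\alpha)}$, with $C$ independent of $\alpha$.*

Earlier information bounds cover a shrinking share of the data as examples accumulate. In the uniform mixtures of [3], with $\alpha$ examples per subpopulation, singletons form about an $e^{-\alpha}$ fraction of the sample. The recent proof [22] of the whole-example conjecture of [3] also concerns singletons. Feldman, Kornowski and Lyu [12] allow many examples per cluster, and their bounds decrease with that number. Feldman, Lyu and Talwar [13] treat estimation problems without clusters. For mean estimation at the optimal error rate, their bound is of order one bit per parameter. Theorem 1.1 forces $\Omega(\alpha)$ bits per parameter, for every $\alpha$, and accounts for nearly all the data.

When $\alpha$ is small, the stored documents can be read out efficiently.

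**Theorem 1.2 (Informal; see Theorem 4.1).** *For all $\eta,\delta>0$ there are a constant $c>0$ and a polynomial-time attack with the following guarantee. Let $\alpha\le c$, and let $M$ come from any $c\alpha$-suboptimal learner. Given the first $\eta d$ tokens of a random training document, the attack recovers a $1-\delta$ fraction of its tokens in expectation. It uses the base model, fresh documents from $P$, and the predictions of $M$ on those fresh documents.*

Levi and Dagan [18], building on [1], give efficient reconstruction from accurate learners in convex optimization. There, the data distribution is designed to be decodable. Theorem 1.2 applies to Example 1.1 as it stands.

**Implications.** On these tasks, a near-optimal model needs nearly as many bits as an optimal compression of its training set given $P$. Refusing to continue training passages does not protect them, since the attack queries the model only on fresh text.

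**Variations on the main result.** For $\alpha\le1$, the accuracy threshold is tight up to a constant factor. At suboptimality $c\alpha$ nearly everything must be memorized, while at $C\alpha$ almost nothing need be (Proposition 2.4). For large $\alpha$, there is a quantitative bound before memorization becomes total. Once $\epsilon$ is polynomially small in $1/\alpha$, the model must store $\Omega(\log(1/\epsilon))$ bits per weight, until it reaches the size of the data (Corollary 3.2).

**Limitations.** We do not know whether $\epsilon$ must be exponentially small in $\alpha$ for large $\alpha$. The attack needs small $\alpha$ and more reference documents than the learner had. Those documents are independent of $X$ given $P$. Finally, our interaction weights are independent across positions, although the base model may share parameters freely.

### 1.2 Techniques: Distillation, Sufficient Statistics, and Codes

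Fix a position $t$. The training set supplies $n$ prefixes, with feature vectors $\phi_j$, and $n$ next tokens $y_j$. Given the prefixes, $u=\sum_jy_j\phi_j$ is a sufficient statistic for the weights at that position. The proof has three steps.

1. **The model reveals the posterior mean.** Independent documents have nearly orthogonal features, whatever the base model. So regressing $M$ on the features removes its nonlinear part and approximately recovers the posterior mean $\hat w$ of the weights.
2. **The posterior mean reveals the statistic.** By the Cramér–Rao inequality, the map $u\mapsto\hat w$ is strongly monotone.
3. **The statistic reveals the tokens.** The map $y\mapsto u$ may have many more unknowns than equations. But the unknowns are Boolean, and we show that distant sign vectors have distant images.

The chain rule then combines the positions. The attack makes the first step algorithmic and evaluates the distilled weights on the prompt.

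### 1.3 Related Concepts: Interpolation, Linear Reconstruction, and Associative Memory

**Interpolation.** Cheng, Duchi and Kuditipudi [7] showed that near-Bayes-optimal overparameterized regression must fit its label noise; see also [6]. We share their starting point that near-optimality pins down the predictor. Their conclusions concern training error rather than recovery of the data.

**Linear reconstruction.** Recovering bits from accurate linear statistics goes back to Dinur and Nissim [9]. Kasiviswanathan, Rudelson and Smith [16] applied this idea to released regression estimates, including logistic ones. Here the statistic must be obtained from an arbitrary model, using only its test loss. That random vectors can separate more Boolean inputs than they have dimensions is known from multiuser detection [21]. We need a version for dependent tensor features. The linearization in our first step is in the spirit of El Karoui [10].

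**Associative memory.** Our attack is analyzed like retrieval in a Hopfield network [15], by comparing one signal term with the interference from all other documents.

### 1.4 Organization of This Paper

Section 2 defines the task and proves the reduction used by both theorems. Section 3 proves the information bound, and Section 4 gives the attack. Appendix A proves an anticoncentration lemma.

## 2 Prefixes, Features, and Posteriors

Fix $B\ge0$, $\beta>0$, an integer $k\ge1$, and $\alpha>0$. Put $D=d^k$ and $n=\lceil\alpha D\rceil$, and let $d\to\infty$. Unless stated otherwise, positive constants $c,C$ depend only on $B,\beta,k$, and may change from line to line. Entropies are in nats.

### 2.1 Generating Documents

A *base model* is any function $g$ from prefixes to $[-B,B]$. Given $g$, we define for each prefix $z$ a *surprise vector* $\xi(z)\in\mathbb R^d$, a feature vector $\phi(z)\in\mathbb R^D$, and a prior mean $\bar p(z)$. The empty prefix has $\xi=0$. For $z$ of length $t-1$, let

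$$\phi(z)=\beta\Big(\frac{\xi(z)}{\sqrt d}\Big)^{\otimes k},\qquad \bar p(z)=\mathbb E_{G\sim N(0,1)}\tanh\big(g(z)+\|\phi(z)\|G\big).$$

Appending a token $x_t$ to $z$ sets coordinate $t$ of $\xi$ to $\xi_t=x_t-\bar p(z)$.

**Definition 2.1 (The task).** Draw $g$ from any prior with entropy $H(g)=o(nd)$. Independently draw $w_1,\dots,w_d\sim N(0,I_D)$. The instance $P=(g,w_1,\dots,w_d)$ generates the token after a prefix $z$ of length $t-1$ with mean

$$p(z)=\tanh\big(g(z)+\langle w_t,\phi(z)\rangle\big).$$

Thus $g$ may be any fixed model, or an unknown model described by $o(nd)$ bits. Letting past prediction errors drive the logit is standard in moving-average models of time series [8]. For $g=0$ the surprises are the tokens themselves, and $k=1$ gives Example 1.1.

Write $a(z)=\mathbb E\tanh'(g(z)+\|\phi(z)\|G)$. Since $|\xi_t|\le2$, we have $\|\phi\|\le C$. Each logit is therefore bounded by a constant with constant probability, which gives

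$$|\xi_t|\ge c,\qquad c\le a(z)\le1,\qquad H(X\mid P)\ge c\,nd.\tag{1}$$

We will use one Gaussian calculation. Fix $g$ and two prefixes $z,z'$ of length $t-1$, and let $s=\langle\phi(z),\phi(z')\rangle$. Over the draw of $w_t$,

$$|\mathrm{Cov}(p(z),p(z'))|\le|s|,\qquad |\mathrm{Cov}(p(z),p(z'))-a(z)a(z')s|\le s^2/2.\tag{2}$$

Indeed, for jointly Gaussian $V,V'$ with fixed marginals, the derivative of $\mathbb E f(V)f(V')$ in their covariance is $\mathbb E f'(V)f'(V')$. Now use Taylor's theorem at covariance zero, with $|\tanh'|,|\tanh''|\le1$.

**Lemma 2.2 (Small overlaps).** *Let $z,z'$ be prefixes of the same length of two independent documents from $P$. For every $r\ge1$, averaging also over $P$,*

$$\mathbb E|\langle\xi(z),\xi(z')\rangle|^r\le C_r\,d^{r/2},\qquad \mathbb E|\langle\phi(z),\phi(z')\rangle|^r\le C_r\,D^{-r/2}.$$

*Proof.* Let $O_t=\sum_{s\le t}\xi_s\xi'_s$. Given $g$ and both prefixes of length $t-1$, the vector $w_t$ still has its prior law. So the conditional mean of $\xi_t\xi_t'$ is the covariance in (2). Its absolute value is at most $\beta^2|O_{t-1}/d|^k\le C|O_{t-1}|/d$.

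Subtracting these means leaves a martingale with bounded increments. Azuma's inequality gives

$$\|O_t\|_{L^r}\le C_r\sqrt d+\frac Cd\sum_{s<t}\|O_s\|_{L^r}.$$

The discrete Grönwall inequality proves the first claim. The second follows from the first with exponent $kr$. ∎

### 2.2 The Posterior at One Position

Fix a position $t$. We use the following notation throughout.

- We write $w=w_t$ and $\mathcal W=(g,w_1,\dots,w_{t-1})$.
- The law $\mu$ of a prefix of length $t-1$ is determined by $\mathcal W$.
- The training prefixes are $Z=(z_1,\dots,z_n)$, and their next tokens are $Y=(y_1,\dots,y_n)$.
- We put $\phi_j=\phi(z_j)$, $\ S=\sum_j\phi_j\phi_j^\top$ and $u=\sum_jy_j\phi_j$.

The likelihood factors over positions. Given $(X,\mathcal W)$, the vector $w$ therefore has density proportional to $e^{-U}$, where

$$U(w)=\tfrac12\|w\|^2+\sum_j\ln\cosh\big(g(z_j)+\langle w,\phi_j\rangle\big)-\langle u,w\rangle .$$

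This law depends only on $(g,Z,Y)$. Further conditioning on $M$ or on a fresh prefix does not change it. Note that $I\preceq\nabla^2U\preceq I+S$. Let $\hat w=\hat w(u)$ and $\hat p(z)$ be the posterior means of $w$ and $p(z)$.

**Lemma 2.3.** *Let $r_j=y_j-\hat p(z_j)$.*

1. *We have $\hat w=\sum_jr_j\phi_j$.*
2. *If vectors $V_1,\dots,V_n$ are determined by $(\mathcal W,Z)$, then $\mathbb E\|\sum_jr_jV_j\|^2\le\sum_j\mathbb E\|V_j\|^2$. In particular, $\mathbb E\|\hat w\|^2\le Cn$.*
3. *For all $u,u'\in\mathbb R^D$,*
$$\langle u-u',\hat w(u)-\hat w(u')\rangle\ge(u-u')^\top(I+S)^{-1}(u-u').$$

*Proof.* Integration by parts shows that $\nabla U$ has posterior mean zero. This is part 1.

For part 2, $\sum_jr_jV_j$ is the conditional expectation of $\sum_j(y_j-p(z_j))V_j$ given $(X,\mathcal W)$. Given $(P,Z)$, the coefficients $y_j-p(z_j)$ are independent, with mean zero and variance at most one. Apply Jensen's inequality.

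For part 3, the Jacobian of $u\mapsto\hat w(u)$ is the posterior covariance of $w$. Under the posterior, integration by parts gives $\mathbb E[(w-\hat w)\nabla U^\top]=I$ and $\mathbb E[\nabla U\nabla U^\top]=\mathbb E\nabla^2U\preceq I+S$. By Cauchy–Schwarz, the covariance is at least $(I+S)^{-1}$. Integrate along the segment from $u'$ to $u$. ∎

### 2.3 Error Analysis

For a given learner, define

$$\epsilon_t=\mathbb E\,\|M-\hat p\|^2_{L^2(\mu)},$$

with $\mu$ and $\hat p$ taken at position $t$.

**Proposition 2.4.** *Fix $\epsilon>0$ and $\delta\in(0,1)$, and let $d$ be large.*

1. *Every $\epsilon$-suboptimal learner has $\frac1d\sum_t\epsilon_t\le3\epsilon$.*
2. *Some $C\alpha$-suboptimal learner has $I(X;M\mid P)\le\delta H(X\mid P)$.*

*Proof.* Let $\Lambda(m)$ be the optimal loss from $m$ documents. Let $\Lambda_0(m)\le\Lambda(m)$ be the optimal loss of a learner who is also told $g$. That learner predicts $\hat p$. We first show that

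$$\Lambda_0(m)-\Lambda_0(m+1)\le C/D.\tag{3}$$

Fix a position, and condition on $\mathcal W$ and the first $m$ documents. Let $\nu$ be the resulting posterior of $w$, and temporarily write $\hat p=\mathbb E_\nu p$. The gain from one more document is the mutual information between its token and the test token, given their prefixes $z',z\sim\mu$. For two binary variables, mutual information is at most the $\chi^2$-divergence from independence, which is their squared correlation. Here the correlation is

$$K(z,z')=\frac{\mathrm{Cov}_\nu(p(z),p(z'))}{\sqrt{(1-\hat p(z)^2)(1-\hat p(z')^2)}}.$$

Since $\nabla^2U\succeq I$, the Brascamp–Lieb inequality [2] gives $\mathrm{Var}_\nu f\le\mathbb E_\nu\|\nabla f\|^2$. Apply it to linear combinations of the functions $w\mapsto p(z)$. This shows that $0\preceq K\preceq K'$ as kernels, where

$$K'(z,z')=\langle\phi(z),\phi(z')\rangle\,\frac{\mathbb E_\nu[(1-p(z)^2)(1-p(z')^2)]}{\sqrt{(1-\hat p(z)^2)(1-\hat p(z')^2)}}.$$

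The fraction is at most one, by Cauchy–Schwarz and $\mathbb E_\nu(1-p^2)^2\le1-\hat p^2$. The Hilbert–Schmidt norm on $L^2(\mu)$ is monotone on positive semidefinite kernels. Hence $\mathbb EK^2\le\mathbb E\langle\phi(z),\phi(z')\rangle^2\le C/D$, proving (3).

Next, $d(\Lambda(m)-\Lambda_0(m))$ is the information about $g$ in document $m+1$, given the earlier documents. These terms sum to at most $H(g)$. Since $\Lambda$ is nonincreasing, averaging over the $j$ sample sizes ending at $m$ gives

$$\Lambda(m)\le\Lambda_0(m)+\frac{Cj}{D}+\frac{H(g)}{jd}.$$

As $H(g)=o(Dd)$, we obtain $\Lambda(m)=\Lambda_0(m)+o(1)$ whenever $m=\Theta(D)$.

An $\epsilon$-suboptimal learner thus has loss at most $\Lambda_0(n)+\epsilon+o(1)$. Its excess over $\Lambda_0(n)$ is the average KL divergence between the token distributions with means $\hat p$ and $M$. Pinsker's inequality bounds this below by $\frac1{2d}\sum_t\epsilon_t$. This proves part 1.

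For part 2, run the optimal learner on the first $\lfloor\delta n\rfloor$ documents and use (3). ∎

### 2.4 Central Reduction: From a Model to the Posterior Mean

At position $t$, define

$$\Sigma=\mathbb E_\mu[\phi\phi^\top],\qquad A=\mathbb E_\mu[a\,\phi\phi^\top],\qquad b(f)=\mathbb E_\mu[(f-\bar p)\,\phi].$$

By (1), $\Sigma\preceq CA$. For $\lambda>0$, define the *distilled weights* $\tilde w$ and a matrix $F$ by

$$\tilde w=\big(A+\tfrac\lambda DI\big)^{-1}b(M),\qquad F=\big(A+\tfrac\lambda DI\big)^{-1}A.$$

The vector $\tilde w$ is a function of $(\mathcal W,M)$, and $0\preceq F\preceq I$.

**Lemma 2.5 (Central reduction).** *For every learner and every position,*

$$\mathbb E\|\tilde w-F\hat w\|^2\le CD\Big(\frac{\epsilon_t}\lambda+\frac{1}{\lambda^2\sqrt D}\Big),\qquad \mathbb E_\mu\|(I-F)\phi\|^2\le C\lambda.$$

*Proof.* Write $p(z)=\bar p(z)+a(z)\langle w,\phi(z)\rangle+R(z)$. Under the prior of $w$, Gaussian integration by parts gives

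$$\mathbb E_wR(z)R(z')=\mathrm{Cov}(p(z),p(z'))-a(z)a(z')\langle\phi(z),\phi(z')\rangle.$$

The vector $w$ is independent of $\mathcal W$. So (2) and Lemma 2.2 give

$$\mathbb E\|b(p)-Aw\|^2=\mathbb E\big[\langle\phi(z),\phi(z')\rangle R(z)R(z')\big]\le\tfrac12\mathbb E|\langle\phi(z),\phi(z')\rangle|^3\le CD^{-3/2}.$$

Taking conditional expectations given $(X,\mathcal W)$, the vector $e=b(\hat p)-A\hat w$ also satisfies $\mathbb E\|e\|^2\le CD^{-3/2}$.

With $Q=(A+\frac\lambda DI)^{-1}$, we have

$$\tilde w-F\hat w=Q\,\mathbb E_\mu[(M-\hat p)\phi]+Qe.$$

By Cauchy–Schwarz, the first term has squared norm at most $\|Q\Sigma Q\|\,\|M-\hat p\|_{L^2(\mu)}^2$. Also $\|Q\Sigma Q\|\le CD/\lambda$ and $\|Q\|\le D/\lambda$. This proves the first bound. For the second,

$$\mathrm{tr}\big((I-F)^2\Sigma\big)\le C\,\mathrm{tr}\big((I-F)A\big)=C\tfrac\lambda D\,\mathrm{tr}F\le C\lambda.\qquad∎$$

## 3 Memorizing the Whole Training Set

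### 3.1 Main Result

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is $C=C(B,\beta,k,\delta)$ such that the following holds. Fix $\alpha>0$, $\gamma\in(0,1]$ and*

$$\epsilon\le\alpha\,\gamma^8(1+\alpha)^{-4}\,e^{-C(1+\gamma\alpha)}.\tag{4}$$

*For all sufficiently large $d$, every $\epsilon$-suboptimal learner for the task of Definition 2.1 satisfies*

$$I(X;M\mid P)\ge(1-\delta)\,\gamma\,H(X\mid P).$$

Theorem 1.1 is the case $\gamma=1$.

**Corollary 3.2.** *Fix $\alpha\ge1$ and $0<\epsilon\le c\alpha^{-15}$. For large $d$, every $\epsilon$-suboptimal learner satisfies*

$$I(X;M\mid P)\ge c\min\{nd,\ dD\ln(1/\epsilon)\}.$$

*Proof.* Take $\delta=1/2$ and $\gamma=\min\{1,\ln(1/\epsilon)/(4C\alpha)\}$. For small $c$ we have $\gamma\ge1/\alpha$. The right side of (4) is then at least $2^{-4}e^{-C}\alpha^{-11}\epsilon^{1/4}\ge\epsilon$. Apply (1). ∎

For the proof of Theorem 3.1, let $m=\lceil\gamma n\rceil$. At position $t$, put

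$$\mathcal G=(M,P,Z,y_{m+1},\dots,y_n).$$

Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal G$. We will show that $Y'$ nearly equals $Y$.

### 3.2 The Model Determines the Sufficient Statistic

**Lemma 3.3.** *Fix $\epsilon_*>0$, and let $d$ be large. At every position with $\epsilon_t\le\epsilon_*$, the vector $\Delta=\sum_j(y_j-y_j')\phi_j$ satisfies*

$$\mathbb E\|\Delta\|^2\le Cn\,(1+\alpha)^{1/2}(\epsilon_*/\alpha)^{1/8}.$$

*Proof.* The tuples $(M,P,Z,Y)$ and $(M,P,Z,Y')$ have the same law. Given $(P,Z)$, the covariance of $u$ is at most $S$. So for every positive semidefinite matrix $N$ determined by $(P,Z)$,

$$\mathbb E\,\Delta^\top N\Delta\le4\,\mathbb E\,\mathrm{tr}(NS).$$

Take $N$ to be $I$, $(I-F)^2$ and $I+S$ in turn. Lemmas 2.2 and 2.5 give

$$\mathbb E\|\Delta\|^2\le Cn,\qquad\mathbb E\|(I-F)\Delta\|^2\le Cn\lambda,\qquad\mathbb E\,\Delta^\top(I+S)\Delta\le Cn(1+\alpha).\tag{5}$$

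Set $\lambda=\sqrt{\epsilon_*/\alpha}$, and let $\hat w'$ be the posterior mean computed from $Y'$. Both $F\hat w$ and $F\hat w'$ are close to the same vector $\tilde w$. By Lemma 2.5, for large $d$,

$$\mathbb E\|F(\hat w-\hat w')\|^2\le CD\epsilon_*/\lambda\le Cn\lambda .$$

Also $\mathbb E\|\hat w-\hat w'\|^2\le Cn$ by Lemma 2.3(2). Lemma 2.3(3) and Cauchy–Schwarz now give

$$\mathbb E\,\Delta^\top(I+S)^{-1}\Delta\le\mathbb E\langle\Delta,F(\hat w-\hat w')\rangle+\mathbb E\langle(I-F)\Delta,\hat w-\hat w'\rangle\le Cn\sqrt\lambda.$$

Finally,

$$\big(\mathbb E\|\Delta\|^2\big)^2\le\mathbb E\big[\Delta^\top(I+S)^{-1}\Delta\big]\cdot\mathbb E\big[\Delta^\top(I+S)\Delta\big].$$

The last bound in (5) completes the proof. ∎

### 3.3 The Sufficient Statistic Is an Error-Correcting Code

We need the following estimate, proved in Appendix A. Its point is that the exponent $L$ can be arbitrarily large.

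**Lemma 3.4 (Anticoncentration).** *For all $L\ge1$ and $\sigma\in(0,1]$ there is $\kappa>0$ with the following property. Let $r\ge1$, and let vectors $v_j\in\mathbb R^r$ satisfy $\sum_jv_jv_j^\top=I$ and $\|v_j\|^2\le\kappa$. Let $\zeta_j\in\{\pm1\}$ be independent, each with variance at least $\sigma$. Then for every $v_0\in\mathbb R^r$,*

$$\Pr\Big[\big\|v_0+\textstyle\sum_j\zeta_jv_j\big\|^2\le c_0\,\sigma e^{-3L}r\Big]\le e^{-Lr},$$

*where $c_0>0$ is an absolute constant.*

In the rest of this section, constants may also depend on $\delta$.

**Lemma 3.5.** *Let $t\ge\delta d$, with $d$ large. With probability at least $1-\delta$, every $v\in\{0,\pm1\}^m$ with at least $\delta m$ nonzero entries satisfies*

$$\Big\|\sum_{j\le m}v_j\phi_j\Big\|^2\ge e^{-C(1+\gamma\alpha)}\,m.$$

*Proof.* View the first $m$ documents as the rows of a table, with tokens $x_{j,s}$ and surprises $\xi_{j,s}$. Put $\ell=\lfloor t/2\rfloor$ and $T=\{\ell+1,\dots,t-1\}$, so that $|T|\ge cd$. Let $D'=D/d$ and

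$$\psi_j=\big(\xi(x_{j,\le\ell})/\sqrt d\big)^{\otimes(k-1)}\in\mathbb R^{D'},\qquad U_s=\sum_{j\le m}v_j\,\xi_{j,s}\,\psi_j .$$

When $k=1$, take $\psi_j=1$. By (1), $c\le\|\psi_j\|^2\le C$. Keeping only the tensor entries whose first index is in $T$ and whose other indices are at most $\ell$ gives

$$\Big\|\sum_jv_j\phi_j\Big\|^2\ge\frac{\beta^2}d\sum_{s\in T}\|U_s\|^2.\tag{6}$$

*Two typical events.* Let $E$ be the event that $\sum_{i,j\le m}\langle\psi_i,\psi_j\rangle^2\le Cm^2/D'$. Since $m\ge D'$ for large $d$, Lemma 2.2 and Markov's inequality give $\Pr[E]\ge1-\delta/3$.

Call entry $(j,s)$ *balanced* if $|\langle w_s,\phi(x_{j,<s})\rangle|\le C_0$. Choose $C_0$ so that each entry is unbalanced with probability at most $\delta^2/12$. Call column $s$ *good* if it has at most $\delta m/2$ unbalanced entries. By two applications of Markov's inequality, at least half of the columns in $T$ are good with probability at least $1-\delta/3$. Neither event depends on $v$.

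*One column.* Fix $v$ and $s\in T$, and condition on $P$ and all columns before $s$. This determines whether $E$ holds and whether $s$ is good. Suppose both are true. Let $\mathcal J$ be the set of balanced rows with $v_j\ne0$, so $|\mathcal J|\ge\delta m/2$. The tokens of column $s$ are independent, and those in $\mathcal J$ have variance at least $\sigma=\tanh'(B+C_0)$. Condition also on the tokens of column $s$ outside $\mathcal J$.

The matrix $\Psi=\sum_{j\in\mathcal J}\psi_j\psi_j^\top$ has trace at least $cm$ and squared Frobenius norm at most $Cm^2/D'$. Its eigenvalues below $\mathrm{tr}\Psi/(2D')$ carry at most half the trace. By Cauchy–Schwarz, it therefore has $r\ge cD'$ eigenvalues that are at least $cm/D'$.

Project onto these $r$ eigendirections and apply $\Psi^{-1/2}$ there. This map has squared operator norm at most $CD'/m=o(1)$. The images of the vectors $v_j\psi_j$, for $j\in\mathcal J$, thus satisfy the hypotheses of Lemma 3.4 for any fixed $L$ and large $d$. Call column $s$ *small* if $\|U_s\|^2\le ce^{-3L}m$. We conclude that $s$ is small with conditional probability at most $e^{-cLD'}$.

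*All columns and all $v$.* Expose the columns in order, and take a union bound over subsets of $T$ and over $v$. The probability that $E$ holds and some $v$ has at least $|T|/4$ columns that are both good and small is at most

$$3^m\,2^d\,e^{-cLD'|T|/4}.$$

This is $o(1)$ for $L=C(1+\gamma\alpha)$. Outside the three failure events, every $v$ has at least $|T|/4$ columns that are not small. Now apply (6). ∎

### 3.4 Completing the Proof

*Proof of Theorem 3.1.* We may assume that $\delta<1/6$ and that (4) is an equality. Put $\epsilon_*=3\epsilon/\delta$. By Proposition 2.4, all but at most $2\delta d$ positions satisfy both $t\ge\delta d$ and $\epsilon_t\le\epsilon_*$. Fix such a position.

The vector $(Y-Y')/2$ has entries in $\{0,\pm1\}$ and is supported on the first $m$ coordinates. Lemmas 3.3 and 3.5 and Markov's inequality give

$$\Pr[Y\text{ and }Y'\text{ differ in at least }\delta m\text{ places}]\le\delta+\frac{C(1+\alpha)^{1/2}(\epsilon_*/\alpha)^{1/8}}{\gamma\,e^{-C(1+\gamma\alpha)}}.$$

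This is at most $2\delta$ when the constant in (4) is large enough. So $Y$ and $Y'$ differ in at most $3\delta m$ places in expectation.

Each $y'_j$ is a randomized estimate of $y_j$ from $\mathcal G$. Fano's inequality and the concavity of the binary entropy $h$ give

$$H(y_1,\dots,y_m\mid\mathcal G)\le m\,h(3\delta).$$

At the remaining positions this entropy is at most $m$.

Now apply the chain rule over positions. Since the tokens in a column are independent given $(P,Z)$,

$$\begin{aligned}I(X;M\mid P)&=\sum_tI(Y;M\mid P,Z)\\&\ge\sum_t\big[H(y_1,\dots,y_m\mid P,Z)-H(y_1,\dots,y_m\mid\mathcal G)\big]\\&\ge\frac mnH(X\mid P)-md\,\big(h(3\delta)+2\delta\big).\end{aligned}$$

By (1), $H(X\mid P)/(nd)$ is bounded below independently of $\delta$. Running the argument with a smaller $\delta$ proves the theorem. ∎

## 4 Prompted Extraction

### 4.1 Attack Description and Main Result

The *prompt* of a document is its first $\ell=\lceil\eta d\rceil$ tokens. Let $\phi^\circ$ be the feature vector of the prompt, and define

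$$\Sigma^\circ=\mathbb E_{x\sim P}\big[\phi^\circ\phi^{\circ\top}\big],\qquad J=(I+\lambda D\Sigma^\circ)^{-1}.$$

The matrix $J$ damps the directions that many prompts have in common.

**The attack.**

1. Draw $D^5$ fresh documents from $P$, and query $M$ on their prefixes.
2. Compute $J$ and, for each $t>\ell$, the distilled weights $\tilde w_t$ of Section 2.4. Replace expectations over documents by averages over the fresh ones.
3. Given a prompt, output $\mathrm{sign}\langle\tilde w_t,J\phi^\circ\rangle$ as token $t$, for each $t>\ell$.

The attack uses $\mathrm{poly}(D)$ arithmetic operations, queries to $M$ and $g$, and evaluations of one-dimensional Gaussian integrals. It does not depend on the learner, and it needs no other part of the training set.

**Theorem 4.1.** *There are constants $c,c_1>0$ such that the following holds. Fix $\eta,\delta\in(0,1)$ and*

$$\alpha\le c\,\delta^4\eta^{2k},\qquad\epsilon\le c\,\delta^5\eta^{4k}\alpha,\qquad\lambda=c_1\delta\eta^{2k}.$$

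*Let $d$ be large, and let $M$ come from any $\epsilon$-suboptimal learner. Given the prompt of a uniformly random training document, the attack gets at most $\delta d$ of its tokens wrong in expectation.*

For comparison, on a fresh document every attack gets a constant fraction of the remaining tokens wrong, even if it knows $P$.

### 4.2 Signal and Interference

Fix $t>\ell$, and for now use exact expectations in step 2. Put $\chi_j=J\phi_j^\circ$. By Lemma 2.3(1), the score of document $j$ is

$$\langle\tilde w,\chi_j\rangle=\underbrace{r_j\langle F\phi_j,\chi_j\rangle}_{\text{signal}}+\underbrace{\sum_{i\ne j}r_i\langle F\phi_i,\chi_j\rangle}_{\text{interference}}+\underbrace{\langle\tilde w-F\hat w,\chi_j\rangle}_{\text{model error}}.\tag{7}$$

**Lemma 4.2.** *Suppose $\alpha\le\lambda$, and let $j\in[n]$ be uniformly random.*

1. *With probability at least $1-\delta/2$, the signal has sign $y_j$ and magnitude at least $c\delta\eta^k$.*
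2. *The interference has expected magnitude at most $C\sqrt\alpha$.*
3. *The model error has expected magnitude at most $C\sqrt{\epsilon_t/(\lambda\alpha)}+o(1)$.*

*Proof.* By Lemma 2.2, both $\mathbb E\|\Sigma\|_F^2$ and $\mathbb E\|\Sigma^\circ\|_F^2$ are at most $C/D$. Diagonalizing $\Sigma^\circ$ gives

$$J\Sigma^\circ J\preceq\frac{I}{\lambda D},\qquad\mathbb E\|(I-J)\phi^\circ\|^2\le\lambda D\,\mathbb E\|\Sigma^\circ\|_F^2\le C\lambda.\tag{8}$$

*Signal.* The vector $\phi_j^\circ$ is a coordinate projection of $\phi_j$. So $\langle\phi_j,\phi_j^\circ\rangle=\|\phi_j^\circ\|^2\ge c\eta^k$, by (1). By (8) and Lemma 2.5, $\langle F\phi_j,\chi_j\rangle$ differs from this by a quantity with second moment at most $C\lambda$. For small $c_1$, it is therefore at least $c\eta^k/2$ with probability at least $1-\delta/4$.

Next, $y_jr_j$ is at least the posterior mean of $1-|p(z_j)|$. Jensen's inequality and the bound $1-|\tanh s|\ge e^{-2|s|}$ give

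$$\mathbb E\frac1{y_jr_j}\le\mathbb E\,e^{2|g(z_j)+\langle w,\phi_j\rangle|}\le C.$$

Hence $y_jr_j\ge c\delta$ with probability at least $1-\delta/4$.

*Interference.* The coefficients $\langle F\phi_i,\chi_j\rangle$ are determined by $(\mathcal W,Z)$. By Lemma 2.3(2), the second moment of the interference is at most

$$n\,\mathbb E\,\mathrm{tr}(F\Sigma F\,J\Sigma^\circ J)\le n\,\mathbb E\big[\|\Sigma\|_F\|\Sigma^\circ\|_F\big]\le C\alpha.$$

*Model error.* The learner may choose its error after seeing every prompt, so we need a bound that is uniform over directions. Let

$$\Gamma=\sup_{\|v\|\le1}\frac1n\sum_j|\langle v,\chi_j\rangle|.$$

Given $\mathcal W$, the vectors $\chi_j$ are i.i.d. with norm at most $C$. By (8), each fixed $v$ contributes an expectation of at most $(\lambda D)^{-1/2}$. Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] bound the $L^2$ norm of the largest deviation from these expectations by

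$$\frac4n\Big(\mathbb E\Big\|\sum_j\zeta_j\chi_j\Big\|^2\Big)^{1/2}\le \frac{C}{\sqrt n},$$

where the $\zeta_j$ are independent uniform signs. Since $\alpha\le\lambda$, we get $\mathbb E\Gamma^2\le C/n$.

The magnitude of the model error, averaged over $j$, is at most $\Gamma\,\|\tilde w-F\hat w\|$. Apply Cauchy–Schwarz and Lemma 2.5. ∎

### 4.3 Completing the Proof

*Proof of Theorem 4.1.* We may take $\epsilon$ equal to its upper bound. Given $(P,M)$, the estimates of $A$, $b(M)$ and $\Sigma^\circ$ are averages of $D^5$ independent terms of bounded norm. Their root-mean-square errors are $O(D^{-5/2})$. By the resolvent identity, the score changes by at most $O_\lambda(D^2)$ times these errors. So sampling adds to (7) a term of expected magnitude $o(1)$.

A token is recovered whenever the signal has the right sign and exceeds the other terms. Apply Lemma 4.2 and Markov's inequality, and average over $t$ using concavity and Proposition 2.4. The expected fraction of wrong tokens is at most

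$$\frac\delta2+\frac{C}{\delta\eta^k}\Big(\sqrt\alpha+\sqrt{\frac{\epsilon}{\lambda\alpha}}\Big)+o(1).$$

If $c$ is small enough in terms of $c_1$, then $\alpha\le\lambda$ and this bound is at most $\delta$. ∎

## Appendix A: Proof of the Anticoncentration Lemma

We use the Fourier method of Esseen and Halász [14]. We also use Urysohn's inequality [20, Chapter 1]. For a compact set $\Omega\subset\mathbb R^r$, the unit ball $B_2^r$ and $G\sim N(0,I_r)$, it states that

$$\Big(\frac{\mathrm{vol}\,\Omega}{\mathrm{vol}\,B_2^r}\Big)^{1/r}\le\frac{\omega(\Omega)}{\mathbb E\|G\|},\qquad\text{where }\ \omega(\Omega)=\mathbb E\sup_{x\in\Omega}\langle x,G\rangle.$$

The Gaussian density is at most $(2\pi)^{-r/2}$. Also $\mathrm{vol}\,B_2^r\le(2\pi e/r)^{r/2}$ and $\mathbb E\|G\|\ge\sqrt{2r/\pi}$. Therefore

$$\Pr[G\in\Omega]\le\big(3\,\omega(\Omega)/r\big)^r.\tag{9}$$

*Proof of Lemma 3.4.* Put $K=L+2$ and $\theta=\sigma e^{-2K}/(81K)$, so that $\theta\ge c_0\sigma e^{-3L}$. Let

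$$V=v_0+\sum_j\zeta_jv_j,\qquad f(x)=\sum_j\sin^2\big(\langle x,v_j\rangle/\sqrt\theta\big).$$

We have $|\mathbb Ee^{i\tau\zeta_j}|^2=1-\mathrm{Var}(\zeta_j)\sin^2\tau$. Hence

$$\Pr[\|V\|^2\le\theta r]\le e^{r/2}\,\mathbb Ee^{-\|V\|^2/(2\theta)}=e^{r/2}\,\mathbb Ee^{i\langle G,V\rangle/\sqrt\theta}\le e^{r/2}\,\mathbb Ee^{-\sigma f(G)/2}.$$

Let $\Omega=\{x:\|x\|^2\le8Kr,\ f(x)\le2Kr/\sigma\}$. A Chernoff bound gives $\Pr[\|G\|^2>8Kr]\le e^{-Kr}$. So

$$\Pr[\|V\|^2\le\theta r]\le e^{r/2}\big(2e^{-Kr}+\Pr[G\in\Omega]\big).\tag{10}$$

It remains to bound $\omega(\Omega)$. Fix $x\in\Omega$. Since $\sum_j\langle x,v_j\rangle^2=\|x\|^2$, at most $8Kr/\theta$ indices have $|\langle x,v_j\rangle|>\sqrt\theta$. For $|\tau|\le1$ we have $\sin^2\tau\ge\tau^2/2$. So the sum of $\langle x,v_j\rangle^2$ over the other indices is at most $4\theta Kr/\sigma$.

Split $\langle x,G\rangle=\sum_j\langle x,v_j\rangle\langle G,v_j\rangle$ into these two groups. Cauchy–Schwarz gives

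$$\langle x,G\rangle\le\sqrt{8Kr}\,\Big(\frac{8Kr}\theta\sum_j\langle G,v_j\rangle^4\Big)^{1/4}+\sqrt{\frac{4\theta Kr}\sigma}\,\|G\|.$$

The right side does not depend on $x$. Moreover, $\mathbb E\sum_j\langle G,v_j\rangle^4=3\sum_j\|v_j\|^4\le3\kappa r$. Thus

$$\frac{\omega(\Omega)}r\le\sqrt{8K}\Big(\frac{24K\kappa}\theta\Big)^{1/4}+2\sqrt{\frac{\theta K}\sigma}\le3\sqrt{\frac{\theta K}\sigma},$$

once $\kappa$ is small enough in terms of $L$ and $\sigma$. By (9) and the choice of $\theta$, we get $\Pr[G\in\Omega]\le e^{-Kr}$. The right side of (10) is then at most $3e^{r/2-Kr}\le e^{-Lr}$. ∎

## References

[1] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. ICML 2024.

[2] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

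[3] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC 2021. arXiv:2012.06421.

[4] N. Carlini et al. Extracting training data from large language models. USENIX Security 2021.

[5] N. Carlini et al. Quantifying memorization across neural language models. ICLR 2023.

[6] C. Cheng, R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405.

[7] C. Cheng, J. Duchi, R. Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. COLT 2022.

[8] R. A. Davis, W. T. M. Dunsmuir, S. B. Streett. Observation-driven models for Poisson counts. *Biometrika*, 2003.

[9] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.

[10] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.

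[11] V. Feldman. Does learning require memorization? A short tale about a long tail. STOC 2020.

[12] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.

[13] V. Feldman, X. Lyu, K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.

[14] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.

[15] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.

[16] S. P. Kasiviswanathan, M. Rudelson, A. Smith. The power of linear reconstruction attacks. SODA 2013.

[17] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] A. Levi, Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680.

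[19] J. X. Morris et al. How much do language models memorize? arXiv:2505.24832.

[20] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[21] D. Tse, S. Verdú. Optimum asymptotic multiuser efficiency of randomly spread CDMA. *IEEE Trans. Inform. Theory*, 2000.

[22] Information required to preserve past learning. arXiv:2612.50215.
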